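# Variable-Length Feedback Codes with Mismatched Decoding: Capacity and Reliability Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study codes with noiseless feedback over a discrete memoryless channel when the final decision must maximize a prescribed additive metric $q$. The encoders and the stopping time may be designed for the channel, and $q$ is assumed finite on the support of the channel. We determine the capacity for every such channel and metric, for both fixed-length and variable-length codes. If some input, when transmitted, has a larger expected metric than some other input, the capacity is the supremum of $I(X;Y|X')$ over Markov chains $X'-X-Y$ with $\mathbb E[q(X,Y)]\ge\mathbb E[q(X',Y)]$. The remaining metrics are treated separately. Under the same condition, and for channels with positive transition probabilities, we also determine the variable-length reliability function at all positive rates below capacity. It is the value of a single-letter convex program, and unlike Burnashev's exponent, it need not vanish at capacity. Under two further sign conditions on the metric, we show that mismatch leaves the second-order term at non-vanishing error probabilities unchanged.

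## I. Introduction

For a discrete memoryless channel (DMC) with an unrestricted decoder, feedback leaves the capacity $C$ unchanged [1], but it allows much smaller error probabilities if the decoding time can vary. Burnashev [2] shows that the reliability function of variable-length feedback (VLF) codes is

$$E(R)=C_1\left(1-\frac RC\right),\tag{1}$$

where $C_1$ is the largest divergence between two rows of the channel. Yamamoto and Itoh [3] attain (1) with a communication phase followed by a confirmation phase. Berlin *et al.* [4] give a converse with the same two-phase structure.

Polyanskiy *et al.* [5] study VLF codes with a fixed error probability $\epsilon$ and a growing average decoding time $N$. Yavas and Tan [6] improve their achievability bound, and Yavas [7, Cor. 1] proves the matching converse. If $C>0$ and $C_1<\infty$, the largest codebook size satisfies

$$\log M^*(N,\epsilon)=\frac{NC}{1-\epsilon}-\frac C{C_1}\log N+o(\log N).\tag{2}$$

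These results let the designer choose the decoder. Yavas and Tan [6] discuss two models in which the decoder is not matched to the channel, universal decoding and mismatched decoding. Following [8], they develop the first for VLF codes. This paper develops the second.

A mismatched decoder outputs the message that maximizes $\sum_tq(x_t,y_t)$ for a fixed metric $q$ (see [9] for a survey). Without feedback, no single-letter formula for its capacity is known. There are random coding lower bounds [10]–[12], which are not tight in general [13], a multi-letter formula [14], and single-letter upper bounds [15].

Less has been established with feedback. The survey [9] attributes the problem to its reference [55]. That work shows that feedback can increase the mismatch capacity, and it gives sufficient conditions for the latter to equal $C$. We know it only through this account, and it may overlap with the cases below in which the capacity equals the matched capacity. Bunte and Lapidoth [16] settle one particular metric by showing that the zero-undetected-error capacity with feedback is either $0$ or $C$. To our knowledge, neither the capacity nor the reliability function has been determined for general metrics.

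### A. Our Main Contributions

Theorem 1 gives the feedback capacity for every DMC and every metric that is finite on the support of the channel. The capacity can lie strictly between $0$ and $C$.

Theorem 2 gives the VLF reliability function for channels with positive entries, provided that some transmitted input outscores some other input on average. It reduces to (1) for the maximum likelihood metric.

Theorem 3 is a second-order achievability bound for channels with positive entries. Under two sign conditions on $q$, it shows that (2) continues to hold. Theorem 4 treats nearest-neighbor decoding in additive noise with zero mean and finite variance.

The results rest on one observation. With feedback, the code also chooses the inputs of messages that the past outputs have ruled out. Those inputs are almost never transmitted, but the decoder scores them. If all such messages are given the same inputs, exponentially many competitors behave as one. Our converses show that, conversely, one competitor determines the capacity and two determine the reliability function.

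### B. Paper Organization

Sections II and III give the notation and the problem. Section IV states the main results, and Section V extends the capacity result to additive noise. Sections VI–VIII contain the proofs, and Section IX concludes.

## II. Notation and Definitions

Logarithms are natural, and $[n]\triangleq\{1,\dots,n\}$. The DMC has finite alphabets $\mathcal X,\mathcal Y$ and transition probabilities $p(y|x)$, and every output is reachable. Its smallest positive entry is $p_{\min}$. The channel is *positive* if all entries are positive. We write $I(P)$ for the mutual information under the input distribution $P$, and

$$d(x,x')\triangleq D\big(p(\cdot|x)\,\|\,p(\cdot|x')\big),\qquad C_1\triangleq\max_{x,x'}d(x,x').$$

A *metric* is a function $q:\mathcal X\times\mathcal Y\to[-\infty,\infty)$ with $q(x,y)>-\infty$ whenever $p(y|x)>0$. The *drift* of the pair $(x,x')$ is

$$a(x,x')\triangleq\sum_{y:\,p(y|x)>0}p(y|x)\big(q(x,y)-q(x',y)\big).\tag{3}$$

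Set $a(P,x')\triangleq\sum_xP(x)a(x,x')$, with $0\cdot\infty=0$, and $a^*\triangleq\max_{x,x'}a(x,x')$. Then $a^*\ge0$, and $a^*<\infty$ if and only if $q$ is finite everywhere. A pair is *inert* if $q(x,y)=q(x',y)$ whenever $p(y|x)>0$. It is *fair* if it has zero drift and is not inert.

For a nonnegative measure $\alpha$ on $\mathcal X^2$, let $|\alpha|$ be its mass and $\langle\alpha,f\rangle\triangleq\sum\alpha(x,x')f(x,x')$. Define

$$\mathsf I(\alpha)\triangleq|\alpha|\,I(X;Y|X'),\qquad(X,X',Y)\sim\frac{\alpha(x,x')}{|\alpha|}\,p(y|x),$$

with $\mathsf I(0)=0$. The function $\mathsf I$ is continuous, concave and positively homogeneous. It satisfies

$$\mathsf I(\alpha)\le\min\{C|\alpha|,\ \langle\alpha,d\rangle\}.\tag{4}$$

When $q$ is finite, $B$ is a positive constant bounding all $|q(x,y)-q(x',y)|$ and $\log(1/p_{\min})$. The letter $c$ denotes positive constants that do not depend on the length of the code.

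## III. Problem Formulation

**Definition 1.** An $(N,M,\epsilon)$ *$q$-VLF code* consists of the following.

1. Common randomness $U$ on a finite set, independent of the message $W$, which is uniform on $[M]$.
2. Encoding functions $\mathsf f_t$, $t\ge1$. Message $m$ is *assigned* the input $x_t(m)\triangleq\mathsf f_t(U,m,Y^{t-1})$, and the channel input is $X_t=x_t(W)$.
3. A stopping time $\tau\ge0$ of the filtration $\sigma(U,Y^t)$ with $\mathbb E[\tau]\le N$.

The *score* of message $m$ is

$$S_t(m)\triangleq\sum_{s=1}^tq(x_s(m),Y_s).$$

The estimate $\hat W$ is the unique maximizer of $S_\tau$, and a tie counts as an error. We require $\mathbb P[\hat W\ne W]\le\epsilon$. The code is *fixed-length* if $\tau=N$.

This is the VLF code of [5], [6] with its decoding function fixed. As in the theory without feedback, everything else may depend on both $p$ and $q$. The receiver has to evaluate the encoding functions, so the model restricts the decision rule and not the receiver's complexity.

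Let $M_q^*(N,\epsilon)$ be the largest $M$ for which a $q$-VLF code exists, and let $M^*_{q,\mathrm F}(N,\epsilon)$ be its fixed-length counterpart. A rate $R$ is achievable if there are $(N,M_N,\epsilon_N)$ codes with $\epsilon_N\to0$ and $\liminf\frac1N\log M_N\ge R$. The variable-length and fixed-length *capacities* are the suprema of the achievable rates in the two classes. The *reliability function* $E_q(R)$ is the supremum of $\liminf\frac1N\log\frac1{\epsilon_N}$ over such sequences of $q$-VLF codes.

We call $S_t(W)-S_t(m)$ the *lead* over $m$, and $\max_mS_t(m)-S_t(W)$ the *deficit*.

## IV. Main Results

Our first result is the capacity. Define

$$C_q\triangleq\sup\big\{I(X;Y|X'):\ \mathbb E[q(X,Y)]\ge\mathbb E[q(X',Y)]\big\},\tag{5}$$

where the supremum is over distributions of $(X,X')$ on $\mathcal X^2$, and $Y$ is the channel's response to $X$. Equivalently, $C_q=\sup\{\mathsf I(\alpha):|\alpha|\le1,\ \langle\alpha,a\rangle\ge0\}$. Let $C_q^\circ$ be the maximum of $I(X;Y|X')$ over distributions supported on inert pairs.

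**Theorem 1.** *For every DMC and every metric, the fixed-length and variable-length capacities coincide.*

*(a) If $a^*>0$, they equal $C_q$. Moreover, for every $\epsilon\in(0,1)$,*

$$\log M^*_{q,\mathrm F}(N,\epsilon)=NC_q+o(N),\qquad\log M_q^*(N,\epsilon)=\frac{NC_q}{1-\epsilon}+o(N).\tag{6}$$

*(b) If $a^*=0$ and there is a fair pair, they equal $C_q^\circ$.*

*(c) If $a^*=0$ and there is no fair pair, they equal $0$.*

*Proof:* See Section VI.

The variable $X'$ in (5) is the input assigned to messages that have been ruled out.

If $0<a^*<\infty$, the supremum is attained. Hence $C_q=C$ *if and only if* $a(P,x')\ge0$ for some capacity-achieving $P$ and some $x'$. If $a^*=\infty$, an arbitrarily small mass on a pair of infinite drift meets the constraint, so $C_q=C$. For the metric $q(x,y)=\log1\{p(y|x)>0\}$, either $a^*=\infty$ or all pairs are inert, in agreement with the dichotomy in [16].

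**Example 1.** Take the noiseless channel on $\mathbb Z_3$, with $q(x,y)=0,-1,2$ for $y-x=0,1,2$, respectively. For $x\ne x'$ we have $a(x,x')+a(x',x)=-1$. Without feedback, no two codewords can therefore both be decoded correctly, and the mismatch capacity is zero. With feedback, (5) is the largest entropy of $X-X'$ subject to $\mathbb P[X-X'=1]\ge2\,\mathbb P[X-X'=2]$. This gives

$$C_q=\log\big(1+2^{1/3}+2^{-2/3}\big)\approx\log2.89<\log3=C.$$

Our second result is the reliability function. For a nonnegative measure $\beta$ on triples $(x,x',x'')\in\mathcal X^3$, let $\beta'$ and $\beta''$ be its marginals on $(x,x')$ and $(x,x'')$.

**Theorem 2.** *Let the channel be positive and $a^*>0$. For $0<R<C_q$,*

$$E_q(R)=\max_{\alpha,\beta}\ \min\big\{\langle\alpha+\beta',d\rangle-R,\ \ \langle\beta'',d\rangle\big\},\tag{7}$$

*where the maximum is over nonnegative measures $\alpha$ on $\mathcal X^2$ and $\beta$ on $\mathcal X^3$ such that*

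$$|\alpha|+|\beta|=1,\qquad\mathsf I(\alpha)\ge R,\qquad\langle\alpha+\beta',a\rangle\ge0,\qquad\langle\beta'',a\rangle\ge0.\tag{8}$$

*Proof:* See Section VII.

The measure $\alpha$ describes the communication phase, and $\beta$ describes the confirmation phase. The coordinate $x'$ belongs to a message ruled out at the start of communication, and $x''$ to one ruled out at its end. Both must lose to the transmitted message in likelihood and in score. The program is convex, and $E_q$ is concave, as is the reliability function under cost constraints [17].

The mismatched counterpart of $C_1$ is

$$C_{1,q}\triangleq\max\{\langle\gamma,d\rangle:\ \gamma\text{ a distribution on }\mathcal X^2,\ \langle\gamma,a\rangle\ge0\}.\tag{9}$$

It is positive when $a^*>0$ and $C>0$, because a pair of positive drift can be mixed with a small mass on a pair of positive divergence. Theorem 2 implies

$$C_{1,q}\left(1-\frac R{C_q}\right)\le E_q(R)\le C_{1,q}\left(1-\frac RC\right).\tag{10}$$

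For the lower bound, scale the maximizers of (5) and (9), take $x'=x''$ in $\beta$, and use (4). For the upper bound, note that $|\alpha|\ge R/C$. Thus, when $C_q=C$, Burnashev's formula holds with $C_{1,q}$ in place of $C_1$.

**Example 2.** Take a positive binary-input channel with $d(0,1)>d(1,0)$, and let $q(x,y)=x$. Then $C_q=C$, although the outputs affect the scores only through the encoding functions. The exponent is strictly smaller than (1), since $C_{1,q}=\frac12(d(0,1)+d(1,0))$.

**Example 3.** The reliability function can stay bounded away from zero up to capacity. Take a positive invertible $3\times3$ channel with $d(2,0)<C_{01}$, where $C_{01}$ is the capacity using inputs $0$ and $1$ only. By invertibility, every matrix with zero diagonal is the drift of some metric. Choose $a(0,2)=1$ and $a(0,1)=a(1,0)=-\delta$, and let the other three off-diagonal entries be $-K$. Let $\mu$ solve

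$$\mu=\max\{I(P)+\mu\,a(P,x'):\ x'\in\{0,1\},\ P(2)=0\}.$$

Then $\mu\ge C_{01}/(1+\delta)>d(2,0)$ for small $\delta>0$.

For large $K$, we have $I(P)+\mu a(P,x')\le\mu$ for all $P$ and $x'$. For $x'\ne2$ this holds because $I$ is Lipschitz. For $x'=2$ it follows from $I(P)\le\sum_xP(x)d(x,0)$. Hence $C_q\le\mu$.

The maximizer above has negative drift. Mixing it with the mass $\theta>0$ on $(0,2)$ that makes the total drift zero attains $\mu$. Placing this mass in $\beta$ gives $E_q(R)\ge\theta\,d(0,2)>0$ for all $0<R<C_q$.

Our third result concerns non-vanishing error probabilities.

**Theorem 3.** *Let the channel be positive with $C>0$. Suppose that $a(P,x')>0$ for some capacity-achieving $P$ and some $x'$. For every $\epsilon\in(0,1)$,*

$$\log M_q^*(N,\epsilon)\ge\frac{NC}{1-\epsilon}-\frac C{C_{1,q}}\log N+o(\log N).\tag{11}$$

*If, in addition, some pair attaining $C_1$ has nonnegative drift, then $C_{1,q}=C_1$ and (11) holds with equality.*

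*Proof:* See Section VIII for (11). The equality follows from (2), since $M_q^*\le M^*$.

For $q=\log p$ we have $a=d$, so both sign conditions hold strictly. They therefore hold for all sufficiently close metrics. In particular, a metric based on a slightly wrong channel model loses nothing in the first two terms of (2).

## V. Extension to Additive Noise Channels

Let $Y_t=X_t+Z_t$ on the real line, where the $Z_t$ are i.i.d. with mean zero and variance $\sigma_0^2\in(0,\infty)$. Let $q(x,y)=-(y-x)^2$. We impose $\sum_{t\le N}x_t(m)^2\le NP$ for every message and every output sequence, where $P>0$. Without feedback, Gaussian codebooks with this metric achieve $\frac12\log(1+P/\sigma_0^2)$ and no more, whatever the noise distribution [18].

**Theorem 4.** *The fixed-length feedback capacity with nearest-neighbor decoding is $\sup_{\mathbb E[X^2]\le P}I(X;X+Z)$.*

*Proof:* See Section VI-D.

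## VI. Proofs of Theorems 1 and 4

### A. Supporting Lemmas

**Lemma 1.** *Fix a distribution $P_{XX'}$ and $0<R<I(X;Y|X')$. For all large $L$, there are a reference word $\mathbf r\in\mathcal X^L$, a set of $\lceil e^{LR}\rceil$ codewords, and a decoder with maximal error probability at most $e^{-cL}$. The joint type of each codeword with $\mathbf r$ is within $O(1/L)$ of $P_{XX'}$ and vanishes where $P_{XX'}$ does.*

*Proof:* Choose $\mathbf r$ with type within $O(1/L)$ of $P_{X'}$ and the same support. On the positions where $\mathbf r$ equals $x'$, use a constant-composition code [19, Th. 10.2] for $P_{X|X'=x'}$ with rate slightly below $I(P_{X|X'=x'})$. Use a single word if this information is zero. Take the product of these codes. ∎

We call this the *inner code*. Its decoder is unrestricted and is used only inside the encoding functions and the stopping rule.

For the converses, fix a code and let the encoders and the channel continue after $\tau$. Let $\rho_t(m)\triangleq\mathbb P[W=m\,|\,U,Y^t]$. Let $W'$ be uniform on $[M]$ and independent of everything else. Set $X_t'=x_t(W')$, and let $\alpha_t(x,x')$ count the times $s\le t$ with $(X_s,X'_s)=(x,x')$.

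Given $(U,W,W',Y^{t-1})$ and any further independent randomness, $Y_t$ has distribution $p(\cdot|X_t)$. Let $\phi_t$ be uniformly bounded functions determined by this information. By the maximal form of Azuma's inequality,

$$\max_{t\le n}\Big|\sum_{s\le t}\Big(\phi_s(Y_s)-\sum_yp(y|X_s)\phi_s(y)\Big)\Big|\le n^{2/3}\tag{12}$$

with probability $1-o(1)$, uniformly over codes.

**Lemma 2.** *There is a sequence $\delta_n\to0$, depending only on the channel, such that with probability at least $1-\delta_n$,*

$$\log\big(M\rho_t(W)\big)\le\mathsf I(\alpha_t)+n\delta_n\quad\text{for all }t\le n.$$

*Proof:* Let $\bar p(Y^t)$ be the probability of the observed outputs given $U$. By Bayes' rule,

$$M\rho_t(W)=\frac{\prod_{s\le t}p(Y_s|X_s)}{\bar p(Y^t)}.$$

For any kernel $V$ from $\mathcal X$ to $\mathcal Y$, the ratio $\prod_{s\le t}V(Y_s|X'_s)/\bar p(Y^t)$ is a nonnegative supermartingale for the filtration $\sigma(U,W',Y^t)$, and it starts at $1$. Only polynomially many kernels have entries that are fractions with denominators at most $n$. By Ville's inequality and the union bound, with probability at least $1-1/n$ all their ratios stay below a fixed polynomial in $n$.

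On this event, take $V$ to be the conditional type of $Y^t$ given $(X'_1,\dots,X'_t)$. If $\nu_t(x,x',y)$ counts the triples up to time $t$, we obtain

$$\log(M\rho_t(W))\le F(\nu_t)+O(\log n),\qquad F(\nu)\triangleq\sum_{x,x',y}\nu(x,x',y)\log\frac{p(y|x)\,\nu(x')}{\nu(x',y)}.$$

Here $\nu(x')$ and $\nu(x',y)$ are marginals. The function $F$ is homogeneous and continuous on nonnegative arrays supported on $\{p(y|x)>0\}$. It equals $\mathsf I(\alpha)$ at $\nu=\alpha(x,x')p(y|x)$.

By (12), with probability $1-o(1)$ every entry of $\nu_t$ is within $n^{2/3}$ of $\alpha_t(x,x')p(y|x)$ for all $t\le n$. Uniform continuity of $F$ on arrays of mass at most one completes the proof. ∎

### B. Achievability

If $a^*=\infty$, use any capacity-achieving block code of length $n$. For $\lceil\sqrt n\rceil$ further uses, assign $x$ to the decoded message and $x'$ to all others, where $a(x,x')=\infty$. With probability tending to one, every wrong score becomes $-\infty$, while the true score is finite. From now on, $q$ is finite.

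**1) Coding scheme.** Let $P_{XX'}$ attain $C_q$ in case (a) and $C_q^\circ$ in case (b). We may assume that this value is positive. Take an inner code of any smaller rate and of length $L=\lfloor n^{1/3}\rfloor$. Let $J=\lfloor n/L\rfloor$.

A message is a sequence $m=(m_1,\dots,m_J)$ of inner messages. Let $\tilde W_j$ be the output of the inner decoder in block $j$. In that block,

$$m\text{ is assigned }\begin{cases}\text{the codeword of }m_j,&\text{if }m_i=\tilde W_i\text{ for all }i<j,\\ \mathbf r,&\text{otherwise.}\end{cases}\tag{13}$$

A final phase of $\lceil\eta n\rceil$ uses follows, where $\eta>0$.

- In case (a), take a pair $(x,x')$ of drift $a^*$. Assign $x$ to $\tilde W=(\tilde W_1,\dots,\tilde W_J)$ and $x'$ to all other messages.
- In case (b), do the same with a fair pair until $\tilde W$ has the unique highest score. After that, assign one common symbol to all messages.

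**2) Analysis.** Condition on $W$. For each block $j$, draw in advance the output that the codeword of $W_j$ would produce. With probability at least $1-Je^{-cL}$, all these outputs are decoded correctly. They are then the actual outputs, and $\tilde W=W$.

Let $G_j$ be the metric of the codeword of $W_j$ minus the metric of $\mathbf r$, evaluated on the output of block $j$. Suppose that $m$ first differs from $W$ in part $j$. It has the same inputs as $W$ before block $j$ and is assigned $\mathbf r$ after block $j$. The lead over $m$ after $J$ blocks is therefore at least

$$-BL+\sum_{i>j}G_i.\tag{14}$$

This bound depends on $m$ only through $j$.

In case (a), the $G_i$ are independent, with means at least $-O(1)$ and variances $O(L)$. By Kolmogorov's inequality, the deficit is $o(n)$ in probability. The final phase adds the same amount $\eta na^*+o(n)$ to every lead, so the error probability vanishes.

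In case (b), every $G_i$ is zero, so the deficit is at most $BL=o(\sqrt n)$. The final phase adds to every lead the same centered random walk, which has positive variance. By Donsker's theorem, this walk exceeds $BL$ within $\eta n$ steps with probability tending to one. Once $W$ is the unique leader, the leads no longer change.

Letting $\eta\to0$ proves fixed-length achievability. For the second formula in (6), we use the strategy of [5]: stop at time zero with probability $\epsilon-o(1)$, and otherwise run the code above.

### C. Converse

For any decoder,

$$\mathbb P[\hat W=W,\ \rho_\tau(W)<1/n]\le1/n.\tag{15}$$

**1) Case (a).** Fix $\eta>0$. We claim that for any sequence of codes with $\log M\ge n(C_q+\eta)$ and $n\to\infty$,

$$\mathbb P[\hat W=W,\ \tau\le n]\to0.\tag{16}$$

On this event, apart from a set of probability $o(1)$, Lemma 2 and (15) give

$$\mathsf I(\alpha_\tau)\ge n(C_q+\eta)-o(n).$$

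If $a^*=\infty$, then $C_q=C$, and this contradicts (4). Otherwise, correct decoding gives $S_\tau(W)\ge S_\tau(W')$, so (12) yields $\langle\alpha_\tau,a\rangle\ge-n^{2/3}$.

If (16) failed, outcomes satisfying both inequalities would exist for infinitely many $n$. A limit point $\alpha$ of $\alpha_\tau/n$ would have $|\alpha|\le1$, $\langle\alpha,a\rangle\ge0$ and $\mathsf I(\alpha)\ge C_q+\eta$. This contradicts (5).

For fixed-length codes, (16) is the strong converse. For variable-length codes, take $n=\lfloor\log M/(C_q+\eta)\rfloor$. Then (16) gives

$$N\ge n\,\mathbb P[\tau>n]\ge n(1-\epsilon-o(1)).$$

Letting $\eta\to0$ proves (6).

**2) Case (b).** Consider codes with $N\to\infty$, $\epsilon\to0$ and $\liminf\frac1N\log M\ge R$. Write

$$S_t(W)-S_t(W')=\xi_t-A_t,\qquad A_t\triangleq-\langle\alpha_t,a\rangle\ge0.$$

The martingale $\xi_t$ has increments bounded by $2B$, and it satisfies $\mathbb E[\xi_\tau]=0$ and $\mathbb E[\xi_\tau^2]\le B^2N$. Correct decoding implies $\xi_\tau\ge A_\tau\ge0$. By the Cauchy–Schwarz inequality,

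$$\mathbb E|\xi_\tau|=2\,\mathbb E[\max\{-\xi_\tau,0\}]\le2B\sqrt{\epsilon N}.$$

Let $z=1+\epsilon^{1/4}\sqrt N$, and let $\zeta$ be the first time that $|\xi_t|\ge z$. Doob's inequality gives $\mathbb P[\zeta\le\tau]\to0$. The sum of the conditional variances of the increments up to $\min\{\zeta,\tau\}$ has mean at most $(z+2B)^2=o(N)$. Also, $A_\tau\le z$ if decoding is correct and $\zeta>\tau$.

Each use of a non-inert pair adds at least a fixed positive constant either to $A_t$ or to the sum of variances. The number of such uses up to $\tau$ is therefore $o(N)$ in probability.

By Markov's inequality, $\mathbb P[\tau\le(1+\eta)N]\ge\eta/(1+\eta)$. Apply Lemma 2 and (15) with $n=\lfloor(1+\eta)N\rfloor$. As in case (a), we obtain a limit point $\alpha$ of $\alpha_\tau/N$ that is supported on inert pairs and has $|\alpha|\le1+\eta$ and $\mathsf I(\alpha)\ge R$. Hence $R\le(1+\eta)C_q^\circ$ for every $\eta>0$.

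**3) Case (c).** There is $a_0>0$ such that every non-inert pair has drift at most $-a_0$. For a small $\theta>0$, the exponential of $\theta$ times the lead over a fixed wrong message is then a supermartingale.

The lead is zero until a non-inert pair is used. At the first such use, it falls to $-a_0$ or below with probability at least $p_{\min}$. From there, it ever becomes positive with probability at most $e^{-\theta a_0}$. Thus every code with $M\ge2$ has error probability at least $p_{\min}(1-e^{-\theta a_0})$. ∎

### D. Proof of Theorem 4

The converse is the usual one for memoryless channels with feedback and an input cost.

For achievability, approximate the capacity by a finitely supported input with $\mathbb E[X^2]<P$ and a finite output quantizer [20, Sec. 7.3]. Use scheme (13) with an inner code for the resulting DMC and with $\mathbf r=\mathbf 0$. In the final phase, assign $\sqrt P$ to $\tilde W$ and $0$ to the other messages. The power constraint holds for large $n$.

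Suppose that all blocks are decoded correctly, and that $m$ first differs from $W$ in part $j$. Block $j$ lowers the lead over $m$ by at most the noise energy in that block. The largest of these energies is $o(n)$ by the strong law of large numbers. Each later use adds $X_t^2+2X_tZ_t$ to the lead. The inputs are bounded, so the partial sums of the martingale $\sum X_tZ_t$ are uniformly $o(n)$ in probability. Hence all leads are at least $\eta nP-o(n)$ with probability tending to one. ∎

## VII. Proof of Theorem 2

### A. Supporting Lemma

The next lemma converts an ordinary VLF code into a $q$-VLF code, at a cost proportional to its deficit.

**Lemma 3.** *Let $0<a^*<\infty$. Consider a VLF code with an unrestricted estimate $\tilde W$, error probability at most $\epsilon$, and $\tau\le T$ surely. Let $\Delta$ be its deficit at time $\tau$, and set $T'=\lceil2BT/a^*\rceil$. There is a $q$-VLF code with the same message set, error probability at most $\epsilon+e^{-cT}$, and average decoding time at most*

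$$\mathbb E[\tau]+\frac{\mathbb E[\Delta\,1\{\tilde W=W\}]+B}{a^*}+\epsilon T'.$$

*Proof:* Take a pair $(x,x')$ of drift $a^*$. After time $\tau$, assign $x$ to $\tilde W$ and $x'$ to all other messages. Stop when $\tilde W$ has the unique highest score, or after $T'$ uses.

If $\tilde W=W$, all leads change by the same random walk, which has drift $a^*$ and steps bounded by $B$. By Wald's identity, this walk exceeds $\Delta$ after at most $(\Delta+B)/a^*$ steps on average. Since $\Delta\le BT\le a^*T'/2$, Hoeffding's inequality bounds by $e^{-cT}$ the probability that it fails to do so in $T'$ steps. ∎

### B. Achievability

Let $(\alpha,\beta)$ attain the maximum in (7), with value $E$. The choice used for the lower bound in (10) shows that $E>0$. Hence $0<|\alpha|<1$. Fix $0<\eta<\min\{R,E\}$.

**1) Coding scheme.** Let $J=L$ and $n=JL$. Take an inner code for $\alpha/|\alpha|$ with length $\lfloor|\alpha|L\rfloor$ and $\lfloor e^{L(R-\eta)}\rfloor$ codewords. Take three words $\mathbf b,\mathbf b',\mathbf b''$ of length $L-\lfloor|\alpha|L\rfloor$ whose joint type is within $O(1/L)$ of $\beta/|\beta|$. As in [3], transmission proceeds in rounds with two phases. Each round has length $n$.

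*Communication phase.* Run (13) for $J$ blocks. A block with output $\mathbf y$ *passes* if its decoded codeword $\mathbf c$ satisfies

$$\log\frac{p(\mathbf y|\mathbf c)}{p(\mathbf y|\mathbf r)}\ge L(\langle\alpha,d\rangle-\eta).$$

*Confirmation phase.* This phase also has $J$ blocks, and $\tilde W$ is assigned $\mathbf b$ in all of them. A message that first differs from $\tilde W$ in part $j$ is assigned $\mathbf b'$ in the first $J-j$ blocks and $\mathbf b''$ in the last $j$. A block *passes* if

$$\log\frac{p(\mathbf y|\mathbf b)}{p(\mathbf y|\mathbf b')}\ge L(\langle\beta',d\rangle-\eta)\quad\text{and}\quad\log\frac{p(\mathbf y|\mathbf b)}{p(\mathbf y|\mathbf b'')}\ge L(\langle\beta'',d\rangle-\eta).$$

If all $2J$ blocks pass, $\tilde W$ is accepted. Otherwise a new round starts, up to a total of $n$ rounds.

**2) Error probability analysis.** By Lemma 1 and Hoeffding's inequality, a round accepts the correct message with probability $1-o(1)$, uniformly in the message.

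Suppose that the first inner decoding error of a round is in block $j$. The transmitter then sends $\mathbf r$ in the remaining $J-j$ communication blocks. By Markov's inequality for the likelihood ratio and the union bound over codewords, each of them passes with probability at most $e^{-L(\langle\alpha,d\rangle-R)}$. Markov's inequality bounds the confirmation blocks in the same way. The round therefore accepts with conditional probability at most

$$\exp\big\{-(J-j)L\big(\langle\alpha+\beta',d\rangle-R-\eta\big)-jL\big(\langle\beta'',d\rangle-\eta\big)\big\}\le e^{-n(E-\eta)}.$$

The total error probability is at most $nJe^{-n(E-\eta)}+(o(1))^n$.

**3) Average decoding time analysis.** The mean number of rounds is $1+o(1)$. As in (14), draw the outputs of the first round in advance, and suppose that they are decoded correctly. The lead over a message that first differs from $W$ in part $j$ is then at least $-BL$ plus a sum of at most $n$ independent bounded terms. This sum depends on the message only through $j$. By (8), its mean is

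$$(J-j)L\langle\alpha+\beta',a\rangle+jL\langle\beta'',a\rangle+O(J)\ge-O(J).$$

Apply Hoeffding's inequality and the union bound over $j$. With probability $1-o(1)$, the code stops after one round with deficit at most $n^{2/3}$. The deficit is always at most $Bn$ times the number of rounds, so $\mathbb E[\Delta]=o(n)$.

Lemma 3 with $T=n^2$ now gives a $q$-VLF code with average decoding time $n+o(n)$, rate $R-\eta-o(1)$, and exponent at least $E-\eta$. Letting $\eta\to0$ slowly with $n$ proves $E_q(R)\ge E$.

### C. Converse

Consider codes with $\liminf\frac1N\log M\ge R$ and error probability at most $\epsilon=e^{-NE}$, where $E>0$. Fix $\eta>0$ and set $n=\lfloor(1+\eta)N\rfloor$. The event $\{\tau\le n\}$ has probability at least $\eta/(1+\eta)$. We discard from it finitely many events of probability $o(1)$ and examine one remaining outcome.

**1) Splitting time.** As in [4], we split the transmission when a posterior crosses a threshold. Here the threshold is small, and it is applied to the transmitted message:

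$$\sigma\triangleq\inf\{t:\rho_t(W)\ge N^{-3}\}.$$

For large $N$, we have $\sigma\ge1$ and $\rho_\sigma(W)\le N^{-3}/p_{\min}$. Moreover,

$$\mathbb E[1-\rho_\tau(W)]=\mathbb E\Big[1-\sum_m\rho_\tau(m)^2\Big]\le2\,\mathbb E\big[1-\max_m\rho_\tau(m)\big]\le2\epsilon.$$

We may thus assume that $1-\rho_\tau(W)\le N\epsilon\le\frac12$. Then $\sigma\le\tau$ and

$$\frac{1-\rho_\tau(W)}{\rho_\tau(W)}\le2N\epsilon.\tag{17}$$

**2) A second competitor.** Given $(U,Y^t)$, the scores are fixed and $W$ has distribution $\rho_t$. Hence

$$\pi_t\triangleq\sum_m\rho_t(m)\,1\{S_t(m)\ge S_t(W)\}$$

satisfies $\mathbb P[\pi_t\le u]\le u$ for all $u\in[0,1]$. We may therefore assume that $\pi_t\ge N^{-2}$ for all $t\le n$. For large $N$, the set

$$\mathcal R\triangleq\{m\ne W:S_\sigma(m)\ge S_\sigma(W)\}$$

then satisfies

$$\rho_\sigma(\mathcal R)\ge N^{-2}-N^{-3}/p_{\min}\ge\rho_\sigma(W).\tag{18}$$

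At time $\sigma$, use independent randomness to draw $W''$ from $\rho_\sigma$ conditioned on $\mathcal R$. Put $W''=W$ if $\mathcal R$ is empty. For $t>\sigma$, let $X''_t=x_t(W'')$. This input is determined before $Y_t$ is drawn, so (12) applies to it.

**3) Likelihood constraints.** Define

$$\Lambda'\triangleq\prod_{t\le\tau}\frac{p(Y_t|X'_t)}{p(Y_t|X_t)}=\frac{\rho_\tau(W')}{\rho_\tau(W)},$$

$$\Lambda''\triangleq\prod_{\sigma<t\le\tau}\frac{p(Y_t|X''_t)}{p(Y_t|X_t)}=\frac{\rho_\tau(W'')\,\rho_\sigma(W)}{\rho_\sigma(W'')\,\rho_\tau(W)}.$$

Condition on $(U,W,Y^\infty)$. By (17), the conditional mean of $\Lambda'\,1\{W'\ne W\}$ is at most $2N\epsilon/M$. By (17) and (18), the conditional mean of $\Lambda''$ is

$$\frac{\rho_\sigma(W)}{\rho_\sigma(\mathcal R)}\cdot\frac{\rho_\tau(\mathcal R)}{\rho_\tau(W)}\le2N\epsilon.$$

By Markov's inequality and $\mathbb P[W'=W]=1/M$, we may assume that

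$$-\log\Lambda'\ge\log M+NE-\log(2N^2),\qquad-\log\Lambda''\ge NE-\log(2N^2).\tag{19}$$

**4) Score constraints.** We may assume that decoding is correct. The lead over $W'$ at time $\tau$ is then nonnegative. The lead over $W''$ is nonpositive at time $\sigma$ and positive at time $\tau$, so its increment over $(\sigma,\tau]$ is positive.

**5) Passage to the limit.** Let $\alpha=\alpha_\sigma/N$. Let $N\beta$ count the triples $(X_t,X'_t,X''_t)$ over $\sigma<t\le\tau$. Then $|\alpha|+|\beta|\le1+\eta$. Lemma 2 at time $\sigma$ gives

$$\mathsf I(\alpha)\ge R-o(1).$$

Applying (12) to the log-likelihood ratios in (19) gives

$$\langle\alpha+\beta',d\rangle\ge R+E-o(1),\qquad\langle\beta'',d\rangle\ge E-o(1).$$

Applying (12) to the score differences in step 4 gives

$$\langle\alpha+\beta',a\rangle\ge-o(1),\qquad\langle\beta'',a\rangle\ge-o(1).$$

Outcomes with all these properties exist for every large $N$. Take a limit point as $N\to\infty$, and then another as $\eta\to0$. If the total mass is below one, add the remainder to $\beta$ at a triple $(x,x,x)$, which changes none of the inequalities. The resulting pair satisfies (8), and its objective value in (7) is at least $E$. ∎

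## VIII. Proof of Theorem 3

Scheme (13) has too many blocks for a bound of order $\log N$. We replace it with $O(\log\log N)$ stages of decreasing length. Each stage has the three phases C1, HT and C2 of [6].

In all but the last stage, the test is performed on the first outputs of the next stage, so it normally takes no extra time. Signaling an error by a special word during later communication is an idea of Kudryashov [21]; see also [22]. We add a rule that caps the scores of wrong messages.

### A. Coding Scheme

Let $Q$ be the output distribution under $P$. Choose an input distribution $P'$ whose output distribution $Q'$ differs from $Q$ and for which

$$g\triangleq\sum_{x}P'(x)\,a(P,x)>0.$$

Since $C>0$, either the point mass at $x'$ or a small perturbation of it will do.

Let $k$ be large and $\ell=\log k$. For $j\ge2$, put $k_j=k^{(3/4)^{j-1}}$. Let $J$ be the last index with $k_J\ge\ell^{1.1}$, and put $k_1=k-\sum_{j=2}^Jk_j$. Then

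$$J=O(\log\ell),\qquad k_{j+1}\ge k_j^{3/4},\qquad k_J^{2/3}\le\ell^{0.98}.\tag{20}$$

The message is $W=(W_1,\dots,W_J)$ with $W_j\in[\lceil e^{k_j}\rceil]$, so $\log M\ge k$. Part $j$ is *long* if $k_j\ge\ell^4$, and *short* otherwise. Let $n_j=\lceil2k_j/C\rceil$. Choose $h=O(\ell)$ and a test between $Q$ and $Q'$ that uses $h$ samples and has both error probabilities at most $k^{-2}$.

The common randomness contains independent symbols $c_{j,s}(v)\sim P$ for each part $j$, value $v$ and index $s$. It also contains independent reference symbols $r_{j,s}\sim P'$. Only finitely many are ever used.

A *run* of stage $j$ reads these symbols in order. It starts from $s=1$, or from $s=h+1$ if the stage is restarted. Summing over the first $t$ steps of the run, define

$$\imath_t(v)=\sum\log\frac{p(Y|c_{j,s}(v))}{Q(Y)},\qquad V_t(v)=\sum\big(q(c_{j,s}(v),Y)-q(r_{j,s},Y)\big),$$

where $Y$ is the output at the corresponding step.

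A message is *active* in stage $j$ if its first $j-1$ parts equal the current estimates. A value $v$ is *frozen* for the rest of the run once $V_t(v)>gt+k_j^{2/3}$. An active message whose $j$-th part $v$ is not frozen is assigned $c_{j,s}(v)$. Every other message is assigned $r_{j,s}$.

**C1 phase.** Continue the run until some $\imath_t(v)$ exceeds $k_j+\sqrt\ell$, or until $t=n_j$. The estimate $\tilde W_j$ is such a value $v$, or an arbitrary value if there is none.

**HT phase for $j<J$.** Start stage $j+1$ and apply the test to its first $h$ outputs. Its C1 phase cannot end that early, since $k_{j+1}\ge\ell^{1.1}$. If the test selects $Q$, accept $\tilde W_j$ and let stage $j+1$ continue. Otherwise, abandon that run, perform the C2 phase of stage $j$, and restart stage $j+1$ without testing $\tilde W_j$ again.

**HT phase for $j=J$.** Take words $\mathbf b,\mathbf b''$ of length

$$n_{\mathrm H}=\big\lceil(\ell+2\ell^{2/3})/C_{1,q}\big\rceil$$

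whose joint type is within $O(1/n_{\mathrm H})$ of a maximizer of (9). Assign $\mathbf b$ to $\tilde W$ and $\mathbf b''$ to all other messages. Accept if the log-likelihood ratio of $\mathbf b$ to $\mathbf b''$ is at least $\ell$. Otherwise, perform the C2 phase of stage $J$.

**C2 phase.** For a long part, resume its run until some $\imath_t(v)$ exceeds $k_j+2\ell$ or $t=n_j$, and update $\tilde W_j$ as in the C1 phase. For a short part, send $W_j$ again with a block code of length $\lceil\ell^5\rceil$ and maximal error probability at most $k^{-2}$.

### B. Error Probability Analysis

For each $(j,s)$ and each input symbol, draw an independent channel output in advance. Each index $(j,s)$ is used at most once, so this realizes the channel. An *ideal run* uses the outputs drawn for $c_{j,s}(W_j)$ and never stops. There are two for each part, one for each starting index. An actual run agrees with its ideal run as long as $W$ is active and $W_j$ is not frozen.

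Call an ideal run *regular* if, for all $t\le n_j$,

$$|V_t(W_j)-gt|\le k_j^{2/3}\quad\text{and}\quad|\imath_t(W_j)-Ct|\le k_j^{2/3}.$$

By Hoeffding's maximal inequality, it is irregular with probability at most $4e^{-ck_j^{1/3}}$. In a regular run, $W_j$ is not frozen before time $n_j$, and $\imath_t(W_j)$ exceeds $k_j+2\ell$ by that time.

For $v\ne W_j$, the process $e^{\imath_t(v)}$ is a martingale of mean one in an ideal run, as in [5]. Hence

$$\mathbb P[\imath_t(v)>k_j+u\text{ for some }t\text{ and some }v\ne W_j]\le e^{-u}.\tag{21}$$

In the ideal run that starts at $s=1$, let $T_j$ and $T_j'$ be the first times that $\imath_t(W_j)$ exceeds $k_j+\sqrt\ell$ and $k_j+2\ell+Bh$, respectively. Wald's identity and Hoeffding's inequality give

$$\mathbb E[T_j]\le\frac{k_j+\sqrt\ell+B}C,\qquad\mathbb P[T_j'-T_j>\ell^2]\le e^{-c\ell^2}.\tag{22}$$

In either ideal run, $\imath_t(W_j)$ exceeds $k_j+2\ell$ within $T_j'$ steps.

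Let $\mathcal E$ be the event that one of the following occurs.

1. For a long part, an ideal run is irregular, or a wrong value exceeds $k_j+2\ell$ in an ideal run, or $T_j'-T_j>\ell^2$.
2. An HT phase accepts while $W$ disagrees with the estimates being tested.
3. The block code of a C2 phase makes an error.

In item 2, for $j<J$ the transmitter sends fresh reference symbols, so the $h$ outputs are i.i.d. with distribution $Q'$. For $j=J$ it sends $\mathbf b''$, and acceptance has probability at most $e^{-\ell}$. Therefore

$$\mathbb P[\mathcal E]\le\frac1k+O(Jk^{-2})\le\frac2k.$$

Outside $\mathcal E$, induction on $j$ shows that all final estimates are correct.

### C. Average Decoding Time Analysis

Draw in advance also the outputs that $\mathbf b$ would produce. Let $\mathcal B$ be the event that one of the following occurs.

1. An ideal run is irregular, or a wrong value exceeds $k_j+\sqrt\ell$ in it, or the test selects $Q'$ on its first $h$ outputs.
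2. The last HT phase would reject the outputs of $\mathbf b$, or on these outputs the metric of $\mathbf b''$ exceeds that of $\mathbf b$ by more than $\ell^{2/3}$.

By (9), (21) and Hoeffding's inequality, $\mathbb P[\mathcal B]\le e^{-c\ell^{1/3}}$.

Outside $\mathcal B$, no C2 phase occurs, and the length is $\sum_jT_j+n_{\mathrm H}$. Outside $\mathcal E$, the length exceeds this by at most $O(J\ell^5)$. It is always $O(k)$. By (20) and (22),

$$\mathbb E[\tau]\le\frac kC+\frac\ell{C_{1,q}}+o(\ell).\tag{23}$$

It remains to bound the deficit. Let $m$ first differ from $W$ in part $j$. Consider a regular run of stage $i$ that is not abandoned and in which $W$ is active. Let $t$ be its length, and measure scores relative to the reference symbols. The score of $W$ rises by at least $gt-k_i^{2/3}$.

- If $i<j$, the two messages have the same inputs, so the lead does not change.
- If $i=j$, freezing limits the rise in the score of $m$ to $gt+k_j^{2/3}+B$. The lead falls by at most $2k_j^{2/3}+B$.
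- If $i>j$, then $m$ is assigned the reference symbols. Since $t\ge k_i/B$, the lead rises by at least $ck_i$.

By (20), for large $k$ the gain in stage $j+1$ exceeds the loss in stage $j$. Outside $\mathcal B$, therefore,

$$\Delta\le2k_J^{2/3}+B+\ell^{2/3}=o(\ell).$$

Outside $\mathcal E$, the same accounting applies to those runs of long parts that are not abandoned. All other channel uses number $O(J\ell^5)$. For the last long part $j$, we have $k_j^{2/3}\le k_{j+1}<\ell^4$. Thus $\Delta=O(J\ell^5)$ outside $\mathcal E$. Since $\Delta=O(k)$ always, we get $\mathbb E[\Delta]=o(\ell)$.

Lemma 3 with $T=\Theta(k)$ and (23) give a $q$-VLF code with $\log M\ge k$, error probability at most $\epsilon'=3/k$, and average decoding time at most

$$N'=\frac kC+\frac{\log k}{C_{1,q}}+o(\log k).$$

Finally, stop at time zero with probability $(\epsilon-\epsilon')/(1-\epsilon')$, and otherwise run this code. The error probability is at most $\epsilon$, and the average decoding time is at most $(1-\epsilon)N'+O(1)$. Solving for $k$ proves (11). ∎

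## IX. Conclusion

With noiseless feedback, the mismatch capacity of a DMC has a single-letter formula for every additive metric that is finite on the support of the channel. When some pair of inputs has positive drift, the metric enters through one linear constraint. For positive channels under the same condition, the VLF reliability function is given by the convex program (7), in which the metric enters through two linear constraints. Under the two sign conditions of Theorem 3, the second-order term is that of matched decoding.

Two questions remain open. The first is the second-order term when those sign conditions fail. The second is the reliability function when the stopping rule must also be a prescribed function of the scores, since Theorems 2 and 3 let it depend on the channel.
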